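\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\mg}{\operatorname{mag}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Sharp limits of adaptive interval quadrature\\ for shallow and deep neural networks}
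\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"undler, Maibaum, and Petersen certify function space norms of a neural network by interval arithmetic on adaptively refined boxes. We ask how many boxes this takes when both the partition and the network are chosen optimally. The network only has to approximate a given target in $W^{k,2}([-1,1]^d)$, where $k\le2\le d$; its width and weights are unrestricted. For a smooth bump of radius $\delta$ and a small fixed relative tolerance, the optimal number of boxes for tanh networks is of order $\delta^{-d^2/2}$ with one hidden layer and $O(\log\log(1/\delta))$ with two. For targets of class $C^{k+s}$ with non-integer $1<s<(d+1)/2$ and tolerance $\eps$, the worst-case orders are $\eps^{-d(d+1)/(2s)}$ and $\eps^{-d}$, and further layers do not improve the latter. The same two exponents govern certified interior residuals for the Poisson equation. The lower bounds hold for every $C^k$ activation function. Those for one hidden layer extend, with modified exponents, to neuron-wise polynomial enclosures of any fixed degree. They rest on a Kakeya-type incidence estimate between hyperplanes and the vertices of the partition.
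\end{abstract}

\section{Introduction}

Rigorous error control for neural network PDE solvers requires guaranteed bounds on integrals of a network and its derivatives. Gr\"undler, Maibaum, and Petersen \cite{GMP} introduced the algorithm AdaQuad for this task. It encloses the integrand on each box of a partition by interval arithmetic, sums the enclosures, and refines the boxes that contribute most to the gap. Under their refinement rule, the gap decays geometrically in the number of steps \cite[Theorem 4.1]{GMP}.

Since one step may create many boxes, this rate leaves the cost of a certificate open. There are two ways to lower that cost. One can look for a better partition. One can also look for a better network, because interval enclosures depend on the weights and not only on the function they represent. The experiments in \cite[Section 4.5]{GMP} suggest that the two choices interact. For a smoothed disc, the local errors of a deep network concentrate near the edge of the disc, while the partition for a network with one wide hidden layer remains close to uniform.

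In this work, we allow both choices to be made optimally. The resulting lower bounds therefore apply to all marking strategies, refinement rules, and training procedures. They show that the benefit of adaptivity depends on the presence of a second hidden layer.

\subsection{Our contribution}

Fix $d\ge2$, $k\in\{0,1,2\}$, and a target $u$ on $[-1,1]^d$. Let $N_L(u,\eps)$ be the least number of boxes for which some tanh network with $L$ hidden layers approximates $u$ in $W^{k,2}$ and has a certified gap for its squared norm, both to relative tolerance $\eps$ (Definition~\ref{def:cert}).

A shallow network that resolves fine features needs large weights, but this alone does not force many boxes. The heavy neurons could switch along a few hyperplanes, and the partition could be fine only there. Our lower bound excludes this in three steps:
\begin{enumerate}
\item a neuron is expensive to enclose unless its switching hyperplanes pass close to many vertices of the partition;
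\item by an incidence estimate, a partition with few boxes makes only a small set of hyperplanes cheap;
\item a localized Radon transform shows that cheap hyperplanes cannot reproduce the target, even with arbitrarily large weights.
\end{enumerate}
Theorem~\ref{thm:main} combines these steps. Together with explicit networks, it gives the following results.
\begin{itemize}
\item In Section~\ref{sec:bump}, we treat a smooth bump $u_\delta$ of radius $\delta$. For small fixed $\eps$, Theorem~\ref{thm:bump} gives
\[
N_1(u_\delta,\eps)\asymp\delta^{-d^2/2},\qquad N_2(u_\delta,\eps)=O(\log\log(1/\delta)).
\]
In the plane, every shallow network thus needs, up to a constant, as many boxes as a uniform grid that resolves the bump on the whole domain.
\item In Section~\ref{sec:holder}, we treat the class $C^{k+s}$ for non-integer $s>1$, $s\ne(d+1)/2$. By Theorem~\ref{thm:holder}, the worst-case orders are
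\[
N_1\asymp\eps^{-d\max\{1,\frac{d+1}{2s}\}},\qquad N_2\asymp\eps^{-d}.
\]
One explicit function attains both, and no depth beats $\eps^{-d}$ for it. As $s$ decreases to $1$, the shallow exponent tends to $d(d+1)/2$.
\item In Section~\ref{sec:pinn}, we obtain the same exponents for the interior residual of a physics-informed neural network (PINN) for the Poisson equation.
\item In Section~\ref{sec:higher}, we extend the shallow lower bounds to neuron-wise enclosures of any fixed polynomial degree. In particular, a bump of radius $\delta$ still requires at least $c\delta^{-d}$ boxes.
\end{itemize}
We count boxes and do not estimate the width of the networks that we construct. The shallow lower bounds concern methods that bound each neuron's contribution separately; they do not say that the norm itself is hard to compute.

\subsection{Related work}

\paragraph{Expressivity under interval arithmetic.}
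Baader, Mirman, and Vechev \cite{BMV} constructed networks whose interval enclosures nearly reproduce the ranges of a given continuous function, and Wang et al.\ \cite{WAPJ} did so with two hidden layers. Our two-layer construction adapts their idea of summing local bumps so that it also controls derivatives. The closest impossibility result is due to Mirman, Baader, and Vechev \cite{MBV}. They show that interval arithmetic cannot prove robustness of a one-hidden-layer ReLU network on long alternating sequences of points on the line. In these works the boxes are not subdivided, and only function values are enclosed.

\paragraph{Depth separation.}
Eldan and Shamir \cite{ES} separated one from two hidden layers in terms of width, using the Fourier support of ridge functions. Separations in terms of weight norms appear in \cite{OWSS,Woj,POWSS} and, on H\"older balls, in \cite{DSN}. The link between shallow networks and the Radon transform is developed in \cite{Candes,OWSS,MSX}. In particular, Mao, Siegel, and Xu \cite{MSX} identify the smoothness threshold $(d+1)/2$ for bounded outer weights, and our shallow upper bounds use the same filtered back-projection. A lower bound on the weights does not give a lower bound for adaptive partitions, for the reason explained above. To close this gap we use the $L^2$ argument of C\'ordoba \cite{Cordoba} for the Kakeya problem.

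\paragraph{Certified quadrature and its complexity.}
Other certification methods for neural PDE solvers and operators are given in \cite{HSH,HGA}. Linear relaxations \cite{CROWN,DeepPoly} and Taylor models \cite{BM} tighten the enclosure on each box. Feischl, Gr\"a{\ss}le, and Zehetgruber \cite{FGZ} prove conditional running time lower bounds for integrating specially constructed networks with more than one hidden layer. Our bounds concern box partitions only, but they are unconditional and hold for every network that approximates the target. We know of no earlier result that determines the number of boxes in this setting.

\section{Preliminaries}

\subsection{Function spaces and partitions}

Throughout, $d\ge2$, $k\in\{0,1,2\}$, and $\Omega=[-1,1]^d$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and
\[
\|u\|^2=\sum_{|\alpha|\le k}\|D^\alpha u\|_2^2 .
\]
For non-integer $\nu>0$, the space $C^\nu(\Omega)$ consists of the restrictions of compactly supported functions in the H\"older space $C^\nu(\R^d)$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-\ii\xi\cdot x}dx$.

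A \emph{partition} $\cP$ is a finite family of closed axis-aligned boxes with nonempty, disjoint interiors and union $\Omega$. The boxes may have any aspect ratios. We denote the longest side of a box $K$ by $w(K)$. Constants $c,C>0$ may depend on the fixed parameters and the target, but never on the network or the partition.

\subsection{Neural networks and interval enclosures}

For an interval $X$, let $w(X)$ be its length, $\mg(X)=\max_{x\in X}|x|$, and $|X|^2=\{x^2:x\in X\}$. We use the standard rules \cite{MKC}
\begin{equation}\label{eq:rules}
\begin{gathered}
w(X+Y)=w(X)+w(Y),\qquad X(Y+Z)\subset XY+XZ,\\
w(XY)\le\mg(X)w(Y)+\mg(Y)w(X).
\end{gathered}
\end{equation}

Let $\Phi:\R^d\to\R$ be a feedforward network with $L$ hidden layers and activation function $\sigma\in C^k(\R)$, and let $\Sigma^{(l)}$ be an interval enclosure of $\sigma^{(l)}$. Algorithms 6--8 of \cite{GMP} produce intervals $F_\alpha(K)\supset D^\alpha\Phi(K)$ for $|\alpha|\le k$. They propagate $K$ forward to obtain an interval $Z$ for each pre-activation, and then evaluate the chain rule backward in interval arithmetic. For $L=1$ and $\Phi(x)=a_0+\sum_ja_j\sigma(v_j\cdot x+b_j)$, the result is
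\begin{equation}\label{eq:shallowF}
F_\alpha(K)=\sum_ja_jv_j^\alpha\,\Sigma^{(|\alpha|)}(v_j\cdot K+b_j),
\end{equation}
with $a_0$ added if $\alpha=0$.

In general, let $\bar F_\alpha(K)$ be obtained by multiplying out the chain rule completely and replacing each factor $\sigma^{(l)}(z)$ by $\Sigma^{(l)}(Z)$. By \eqref{eq:rules}, we have $F_\alpha(K)\subset\bar F_\alpha(K)$. If networks of equal depth are placed side by side and their outputs are added, then the intervals $\bar F_\alpha(K)$ add. Passing from $\Phi$ to $a\Phi(\lambda(\cdot-y))$ turns $\bar F_\alpha(K)$ into $a\lambda^{|\alpha|}\bar F_\alpha(\lambda(K-y))$, and likewise for $F_\alpha$.

\subsection{Certificates}

The gap that AdaQuad reports for $\|\Phi\|^2$ on a partition $\cP$ is
\[
\eta(\Phi,\cP)=\sum_{K\in\cP}\vol(K)\sum_{|\alpha|\le k}w\big(|F_\alpha(K)|^2\big).
\]

\begin{definition}\label{def:cert}
A pair $(\Phi,\cP)$ is an $\eps$-certificate for $u\ne0$ if
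\[
\|\Phi-u\|\le\eps\|u\|\qquad\text{and}\qquad\eta(\Phi,\cP)\le\eps\|u\|^2.
\]
We let $N_L(u,\eps)$ be the least value of $\#\cP$ over all $\eps$-certificates in which $\Phi$ has $L$ hidden layers, $\sigma=\tanh$, and each $\Sigma^{(l)}$ is the exact range of $\sigma^{(l)}$.
\end{definition}

We compare the gap with the step functions $w_\alpha$ that equal $w(F_\alpha(K))$ on each $K\in\cP$.

\begin{proposition}\label{prop:gap}
For every $|\alpha|\le k$, we have $\|w_\alpha\|_2^2\le4\eta$ and $\int_\Omega w_\alpha|D^\alpha\Phi|\le2\eta$. Moreover,
\[
\eta\le2\sum_{|\alpha|\le k}\|w_\alpha\|_2\big(\|D^\alpha\Phi\|_2+\|w_\alpha\|_2\big).
\]
\end{proposition}
\begin{proof}
Write $\{|x|:x\in X\}=[m,M]$. Then $w(X)/2\le M-m\le w(X)$, so
\[
\tfrac12w(X)\mg(X)\le w(|X|^2)\le2w(X)\mg(X).
\]
For $x\in X$, we have $\max\{|x|,w(X)/2\}\le\mg(X)\le|x|+w(X)$. The claims follow by integration and the Cauchy--Schwarz inequality.
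\end{proof}

The shallow lower bounds use only the following consequence of \eqref{eq:shallowF}.

\begin{definition}
A ridge sum is a finite sum $f(x)=\sum_j\phi_j(\theta_j\cdot x)$ with unit vectors $\theta_j$ and locally bounded Borel functions $\phi_j$. For an integer $r\ge0$, its ridge-wise error on $\cP$ is
\[
E_r(f,\cP)=\sum_j\sum_{K\in\cP}\inf_P\int_K|\phi_j(\theta_j\cdot x)-P(x)|\,dx,
\]
where $P$ ranges over polynomials of degree at most $r$ in each variable. This quantity refers to the given representation of $f$.
\end{definition}

For one hidden layer, $D^\alpha\Phi$ is a ridge sum with one term per neuron, up to a constant. Since widths add in \eqref{eq:shallowF}, we have
\begin{equation}\label{eq:E0}
E_0(D^\alpha\Phi,\cP)\le\|w_\alpha\|_1 .
\end{equation}

\section{Ridge sums on box partitions}

In this section, we fix an integer $r\ge0$, put $q=r+1$, and consider a partition $\cP$ with $N$ boxes. The scale $\delta>0$ is always assumed to be sufficiently small.

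\subsection{Crowded hyperplanes}

A point $H=(\theta,t)$ of $\HH=S^{d-1}\times\R$ stands for the hyperplane $\{x:\theta\cdot x=t\}$. We equip $\HH$ with the product measure $\mu$ and the pseudometric
\[
\dist(H,H')=\min_\pm\big(|\theta\mp\theta'|+|t\mp t'|\big).
\]
A ball of radius $\varrho$ has measure at most $C\varrho^d$.

Let $\cA=\{1/2\le|x|\le3/4\}$. Fix $c_d>0$ such that every hyperplane with $|t|\le1/4$ meets $\cA$ in area at least $2c_d$, where area means $(d-1)$-dimensional measure. Let $Z_\tau$ be the set of points within distance $\tau$, in the maximum norm, of a vertex of some box of $\cP$. Then $\vol(Z_\tau)\le4^dN\tau^d$.

\begin{definition}
A hyperplane $H$ with $|t|\le1/4$ is $\tau$-crowded if $H\cap\cA\cap Z_\tau$ has area at least $c_d$.
\end{definition}

We first bound the number of well-separated crowded hyperplanes.

\begin{proposition}\label{prop:incidence}
Let $0<\tau\le1/8$ and $\varrho\ge\tau$. If $H_1,\dots,H_M$ are $\tau$-crowded and have mutual distances at least $\varrho$, then
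\[
M\le C\big(N\tau^{d-1}+(N\tau^d/\varrho)^n\big)
\]
with $n=d$. If all $|t_i|\le R\varrho$, the same holds with $n=d-1$ and a constant depending on $R$.
\end{proposition}
\begin{proof}
Let $T_i=\{x:|\theta_i\cdot x-t_i|\le\tau,\ 1/4\le|x|\le1\}$. Moving $H_i\cap\cA\cap Z_\tau$ in the normal direction shows that $\vol(T_i\cap Z_{2\tau})\ge2c_d\tau$. We claim that
\begin{equation}\label{eq:pair}
\vol(T_i\cap T_j)\le C\tau^2/\dist(H_i,H_j)\qquad(i\ne j).
\end{equation}
Choose signs so that $\theta_i\cdot\theta_j\ge0$, and put $\gamma=|\theta_i-\theta_j|$. If the slabs meet, then $|t_i-t_j|\le\gamma+2\tau$, so $\dist(H_i,H_j)\le2\gamma+2\tau$. If this distance is at most $4\tau$, then \eqref{eq:pair} follows from $\vol(T_i)\le C\tau$. Otherwise $\gamma\ge\dist(H_i,H_j)/4$, and the slabs meet in volume at most $C\tau^2/\gamma$. This proves \eqref{eq:pair}.

Let $S$ be the maximum over $i$ of $\sum_j\dist(H_i,H_j)^{-1}$, summed over those $j\ne i$ for which $T_j$ meets $T_i$. Applying the Cauchy--Schwarz inequality to $\sum_i\mathbf 1_{T_i}$ on $Z_{2\tau}$ gives
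\[
(2c_dM\tau)^2\le\vol(Z_{2\tau})\sum_{i,j}\vol(T_i\cap T_j)\le CN\tau^d\,M\tau\,(1+\tau S).
\]
Hence $M\le CN\tau^{d-1}(1+\tau S)$, and it suffices to prove $S\le C\varrho^{-1}M^{1-1/n}$.

In both cases of the proposition, a ball of radius $\varrho'\ge\varrho$ contains at most $C(\varrho'/\varrho)^n$ of the hyperplanes. The $l$-th nearest neighbor of $H_i$ therefore has distance at least $c\varrho\,l^{1/n}$. For $n\ge2$, summing over $l\le M$ gives the bound on $S$.

If $n=1$, then $d=2$ and all $|t_i|\le R\varrho$. For $x\in T_i\cap T_j$, we have $|x|\ge1/4$, so both normals lie within $C\varrho$ of a unit vector orthogonal to $x$. Thus $\dist(H_i,H_j)\le C\varrho$. Only boundedly many $j$ qualify, and $S\le C/\varrho$.
\end{proof}

A hyperplane that is crowded at a very small scale can carry a very large weight. We therefore discard a larger neighborhood around it. For $0<\tau\le\delta$ and $l\ge0$, put $\tau_l=2^{-l}\tau$ and $\varrho_l=2^{l/(2d)}\delta$, and define the open set
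\[
\cB=\bigcup_{l\ge0}\{H\in\HH:\dist(H,H')<\varrho_l\text{ for some $\tau_l$-crowded }H'\}.
\]

\begin{proposition}\label{prop:bad}
For every fixed $R\ge1$, we have
\begin{align}
\mu(\cB)&\le C\big(N\tau^{d-1}\delta^d+(N\tau^d)^d\big),\label{eq:bad1}\\
\mu(\cB\cap\{|t|\le R\delta\})&\le C\delta\big(N\tau^{d-1}\delta^{d-1}+(N\tau^d)^{d-1}\big).\label{eq:bad2}
\end{align}
\end{proposition}
\begin{proof}
Take a maximal $\varrho_l$-separated family of $\tau_l$-crowded hyperplanes. The balls of radius $2\varrho_l$ around its members cover the $l$-th set in the union. By Proposition~\ref{prop:incidence}, their total measure is at most $C(N\tau_l^{d-1}\varrho_l^d+(N\tau_l^d)^d)$. These bounds decay geometrically in $l$, which gives \eqref{eq:bad1}.

For \eqref{eq:bad2}, only hyperplanes with $|t'|\le(R+1)\varrho_l$ matter, and each ball meets $\{|t|\le R\delta\}$ in measure at most $C\delta\varrho_l^{d-1}$. We conclude in the same way, with $n=d-1$.
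\end{proof}

\subsection{Testing a ridge sum}

Let $\sd_vf=f(\cdot+v)-f$, and define the mixed difference
\[
\sD_\delta=\sd_{\delta e_1}^q\cdots\sd_{\delta e_d}^q .
\]
It annihilates ridge functions whose direction has a zero coordinate. This is needed because such functions can be enclosed cheaply on long thin boxes. Next, we show that away from crowded hyperplanes, the mixed difference of any ridge function is controlled by its approximation error on $\cP$.

\begin{proposition}\label{prop:slab}
Let $f(x)=\phi(\theta\cdot x)$, and write $\sD_\delta f(x)=\tilde\phi(\theta\cdot x)$. Let $P$ be, on each box of $\cP$, a polynomial of degree at most $r$ in each variable. Let $I$ be an interval of length $\delta$, and let $I^*$ and $I^{**}$ be its neighborhoods of radius $dq\delta$ and $2dq\delta$. Suppose that $0<\tau'\le\delta$, that $I^*\subset[-1/4,1/4]$, and that no hyperplane $(\theta,t)$ with $t\in I^*$ is $\tau'$-crowded. Then
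\[
\int_I|\tilde\phi|\le C(\delta/\tau')^q\int_{\{x\in\Omega:\,\theta\cdot x\in I^{**}\}}|f-P|.
\]
\end{proposition}
\begin{proof}
We have $\tilde\phi=\sd_{\delta\theta_1}^q\cdots\sd_{\delta\theta_d}^q\phi$, so we may assume that no coordinate of $\theta$ vanishes. Let $\theta_{i_0}$ be a coordinate of least modulus, and put $m=\lceil q\delta/\tau'\rceil$ and $v=\delta\theta_{i_0}/m$. The difference $\sd_{mv}$ is a sum of $m$ translates of $\sd_v$. Hence $\tilde\phi$ is a linear combination of translates of $\sd_v^q\phi$ by at most $dq\delta$, and the moduli of the coefficients sum to at most $2^{dq}m^q$. This yields
\begin{equation}\label{eq:telescope}
\int_I|\tilde\phi|\le C(\delta/\tau')^q\int_{I^*}|\sd_v^q\phi|.
\end{equation}

Put $y_i=(v/\theta_i)e_i$. Then $\theta\cdot y_i=v$ and $q|y_i|\le\tau'$ for every $i$. Let $x\notin Z_{\tau'}$ be an interior point of a box $K\in\cP$. Since $x$ is not close to a vertex of $K$, some coordinate $x_i$ is more than $\tau'$ away from both ends of the $i$-th side of $K$. For this $i$, the points $x,x+y_i,\dots,x+qy_i$ lie in the interior of $K$, and so $\sd_{y_i}^qP(x)=0$. Writing $e=|f-P|\mathbf 1_\Omega$, we obtain
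\[
|\sd_v^q\phi(\theta\cdot x)|\le\sum_{i=1}^d\sum_{l=0}^q\binom ql e(x+ly_i).
\]
Integrate this over $\{x\in\cA\setminus Z_{\tau'}:\theta\cdot x\in I^*\}$. Each section of that set by a hyperplane $(\theta,t)$ with $t\in I^*$ has area at least $c_d$. Therefore
\[
c_d\int_{I^*}|\sd_v^q\phi|\le d\,2^q\int_{\{\theta\cdot x\in I^{**}\}}e .
\]
Together with \eqref{eq:telescope}, this proves the claim.
\end{proof}

We now introduce the test functions, which are localized ridgelets \cite{Candes}. Let $\Omega_0=\{|x|\le1/8\}$, and fix a real $\chi\in C^\infty(\R^d)$ that is supported in $\Omega_0$ and equals $1$ for $|x|\le1/16$. Put $\nu=2dq+d+1$, and let $\beta$ be the $\nu$-th derivative of a nonzero real function in $C_c^\infty((-1,1))$. Define
\[
Tg(\theta,t)=\int_{\R^d}g(x)\chi(x)\beta\Big(\frac{\theta\cdot x-t}{\delta}\Big)dx,
\]
and let $\mathcal K(H,H')$ be the integral of $\chi(x)\beta((\theta\cdot x-t)/\delta)$ over the hyperplane $H'$.

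\begin{proposition}\label{prop:test}
We have
\[
\|Tg\|_{L^2(\mu)}\le C\delta^{(d+1)/2}\|g\|_{L^2(\Omega_0)},\qquad|\mathcal K(H,H')|\le C\big(1+\dist(H,H')/\delta\big)^{-\nu}.
\]
\end{proposition}
\begin{proof}
The Fourier transform of $Tg(\theta,\cdot)$ is $\delta\hat\beta(-\delta\omega)\widehat{\chi g}(\omega\theta)$. By Plancherel's theorem and polar coordinates,
\[
\|Tg\|_{L^2(\mu)}^2=C\delta^2\int_{\R^d}|\hat\beta(\delta|\xi|)|^2|\xi|^{1-d}|\widehat{\chi g}(\xi)|^2d\xi .
\]
The first bound follows because $|\hat\beta(\omega)|^2|\omega|^{1-d}$ is bounded.

For the second, choose the sign of $H'$ so that $\theta\cdot\theta'\ge0$, and put $\gamma=|\theta-\theta'|$. If the integrand is not identically zero, then $|t-t'|\le\gamma+\delta$, and so $\dist(H,H')\le2\gamma+\delta$. For $\gamma\le\delta$, the bound $|\mathcal K|\le C$ suffices. Otherwise, some unit vector $e\perp\theta'$ satisfies $\theta\cdot e\ge\gamma/\sqrt2$. Integrating by parts $\nu$ times along $e$ gives $|\mathcal K|\le C(\delta/\gamma)^\nu$.
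\end{proof}

All our shallow lower bounds come from the next inequality. Its constant does not depend on the number or the size of the ridge functions.

\begin{theorem}\label{thm:main}
Let $0<\tau\le\delta$, let $f$ be a ridge sum, let $g^\sharp\in L^2(\Omega_0)$, and let $U\subset\HH$ have finite measure. Then
\begin{equation}\label{eq:main}
\begin{aligned}
\int_U|Tg^\sharp|\,d\mu\le{}&\mu(U\cap\cB)\sup_U|Tg^\sharp|+C\mu(U)^{1/2}\delta^{(d+1)/2}\|g^\sharp-\sD_\delta f\|_{L^2(\Omega_0)}\\
&+C\delta^d(\delta/\tau)^qE_r(f,\cP).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
The first term bounds the integral over $U\cap\cB$. By Proposition~\ref{prop:test}, the second bounds $\int_U|T(g^\sharp-\sD_\delta f)|$. It remains to show that the third bounds $\int_{\HH\setminus\cB}|T\sD_\delta f|$. By the triangle inequality, we may assume that $f(x)=\phi(\theta'\cdot x)$ has a single term. Let $P$ be any piecewise polynomial as in Proposition~\ref{prop:slab}. By Fubini's theorem,
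\[
T\sD_\delta f(H)=\int_{-1/8}^{1/8}\tilde\phi(t')\,\mathcal K\big(H,(\theta',t')\big)\,dt'.
\]

Cover $[-1/8,1/8]$ by disjoint intervals $I$ of length $\delta$ with midpoints $t_I$. Fix $H\notin\cB$, and put $D_I(H)=1+\dist(H,(\theta',t_I))/\delta$. Every hyperplane $(\theta',t')$ with $t'\in I^*$ lies within $C\delta D_I(H)$ of $H$. Let $l\ge0$ be the least index for which $\varrho_l$ exceeds this distance. Then $2^l\le CD_I(H)^{2d}$. Since $H\notin\cB$, none of these hyperplanes is $\tau_l$-crowded. Proposition~\ref{prop:slab} with $\tau'=\tau_l$ and Proposition~\ref{prop:test} now yield
\[
|T\sD_\delta f(H)|\le C(\delta/\tau)^q\sum_ID_I(H)^{2dq-\nu}\int_{\{x\in\Omega:\,\theta'\cdot x\in I^{**}\}}|f-P|.
\]
We have $2dq-\nu=-d-1$ and $\int_\HH D_I^{-d-1}d\mu\le C\delta^d$, and the intervals $I^{**}$ have bounded overlap. Integrating over $H\notin\cB$ and taking the infimum over $P$ completes the proof.
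\end{proof}

\subsection{Application to localized functions}

For a bump of radius $\delta$, the relevant hyperplanes are those that pass through it.

\begin{proposition}\label{prop:bump}
Let $g\in C_c^\infty(\R^d)$ be real and nonzero. There is $c_0>0$ such that, for all small $\delta$, every ridge sum $f$ and partition $\cP$ with
\[
\|f-g(\cdot/\delta)\|_2\le c_0\delta^{d/2},\qquad E_r(f,\cP)\le c_0\delta^{d/2}
\]
satisfy $\#\cP\ge c_0\,\delta^{-d-\frac{d(d-2)}{2q}}$.
\end{proposition}
\begin{proof}
Let $\tilde g=\sD_1g$ and $g^\sharp=\tilde g(\cdot/\delta)=\sD_\delta[g(\cdot/\delta)]$. For small $\delta$, we have $\chi=1$ on the support of $g^\sharp$, and hence
\[
Tg^\sharp(\theta,\delta y)=\delta^dG(\theta,y),\qquad G(\theta,y)=\int\tilde g(x)\beta(\theta\cdot x-y)\,dx.
\]
The function $G$ is continuous, independent of $\delta$, and supported in $\{|y|\le R\}$ for some $R\ge1$. Its Fourier transform in $y$ is
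\[
\hat\beta(-\omega)\,\hat g(\omega\theta)\prod_{i=1}^d(e^{\ii\omega\theta_i}-1)^q .
\]
Since $\hat\beta$ and $\hat g$ are nonzero entire functions, $G\not\equiv0$. With $U=\{|t|\le R\delta\}$, the left-hand side of \eqref{eq:main} is therefore $c_1\delta^{d+1}$ for some $c_1>0$.

Take $\tau=\delta^{1+(d-2)/(2q)}$, so that $\delta^{d-1}\le\tau\le\delta$ and $(\delta/\tau)^q=\delta^{1-d/2}$. Suppose that $N\tau^d<c_0\le1$. Then \eqref{eq:bad2} gives $\mu(U\cap\cB)\le Cc_0\delta$. We also have
\[
\sup|Tg^\sharp|\le C\delta^d,\qquad\mu(U)\le C\delta,\qquad\|g^\sharp-\sD_\delta f\|_{L^2(\Omega_0)}\le2^{dq}c_0\delta^{d/2}.
\]
Thus each term on the right of \eqref{eq:main} is at most $Cc_0\delta^{d+1}$. This is a contradiction if $c_0$ is small enough.
\end{proof}

\subsection{Application to oscillating functions}

Next, we consider a wave with spherical fronts. It is detected by a set of hyperplanes whose measure does not shrink with $\delta$.

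\begin{proposition}\label{prop:chirp}
Let $A$ be a nonzero complex polynomial on $\R^d$, and let $g_\delta(x)=\Re\big(A(x)e^{\ii|x|^2/\delta}\big)$. There is $c_0>0$ such that, for all small $\delta$, every ridge sum $f$ and partition $\cP$ with
\[
\|\sD_\delta(f-g_\delta)\|_{L^2(\Omega_0)}\le c_0,\qquad E_r(f,\cP)\le c_0
\]
satisfy $\#\cP\ge c_0\,\delta^{-d-\frac{d(d-1)}{2q}}$.
\end{proposition}
\begin{proof}
For $m\in\mathbb Z^d$, we have $|x+\delta m|^2/\delta=|x|^2/\delta+2m\cdot x+\delta|m|^2$. Hence $\sD_\delta g_\delta=g^\sharp+O(\delta)$ uniformly on $\Omega_0$, where
\[
g^\sharp=\Re\big(\tilde Ae^{\ii|x|^2/\delta}\big),\qquad\tilde A(x)=A(x)\prod_{i=1}^d(e^{2\ii x_i}-1)^q .
\]
Substituting $x=(t+\delta y)\theta+z$ with $z\perp\theta$ gives
\[
Tg^\sharp(\theta,t)=\delta\,\Re\int\beta(y)e^{\ii(t^2/\delta+2ty+\delta y^2)}\int_{\theta^\perp}(\chi\tilde A)\big((t+\delta y)\theta+z\big)e^{\ii|z|^2/\delta}\,dz\,dy.
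\]
We use the stationary phase formula \cite[Section 7.7]{Hor}
\[
\int_{\R^n}h(z)e^{\ii|z|^2/\delta}dz=(\pi\delta)^{n/2}e^{\ii\pi n/4}\big(h(0)+O(\delta)\big),
\]
which is uniform for $h$ in a bounded subset of $C_c^\infty(\R^n)$. On $U=\{|t|\le1/8\}$, it gives
\begin{align*}
Tg^\sharp(\theta,t)&=\delta^{(d+1)/2}\Big(\Re\big(e^{\ii t^2/\delta}G(\theta,t)\big)+O(\delta)\Big),\\
G(\theta,t)&=\pi^{(d-1)/2}e^{\ii\pi(d-1)/4}(\chi\tilde A)(t\theta)\,\hat\beta(-2t).
\end{align*}
The function $G$ is bounded, independent of $\delta$, and not identically zero. By the Riemann--Lebesgue lemma,
\[
\int_U\big(\Re(e^{\ii t^2/\delta}G)\big)^2d\mu\to\frac12\int_U|G|^2d\mu>0\qquad\text{as }\delta\to0.
\]
Consequently, $\int_U|Tg^\sharp|\ge c_1\delta^{(d+1)/2}$ for small $\delta$, while $\sup_U|Tg^\sharp|\le C\delta^{(d+1)/2}$.

Take $\tau=\delta^{1+(d-1)/(2q)}$, so that $\delta^d\le\tau\le\delta$ and $(\delta/\tau)^q=\delta^{-(d-1)/2}$. If $N\tau^d<c_0\le1$, then \eqref{eq:bad1} gives $\mu(\cB)\le Cc_0$. The right-hand side of \eqref{eq:main} is then at most $C(c_0+\delta)\delta^{(d+1)/2}$. This is a contradiction if $c_0$ and $\delta$ are small enough.
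\end{proof}

We obtain a single target for all tolerances by superposing such waves. For $s>1$ and $B\ge2$, let
\begin{equation}\label{eq:ustar}
u_*(x)=e^{d+x_1+\dots+x_d}+\sum_{n=1}^\infty B^{-n(k+s)}\cos(B^n|x|^2).
\end{equation}
On bounded sets, the derivatives of order $l$ of the $n$-th summand are bounded by $C_lB^{n(l-k-s)}$. If $s\notin\mathbb N$, it follows that $u_*\in C^{k+s}(\Omega)$: to estimate a difference at two points, split the series where $B^{-n}$ falls below their distance. For large $B$, the same bound gives
\begin{equation}\label{eq:positive}
D^\alpha u_*\ge1/2\quad\text{on }\Omega\text{ for all }|\alpha|\le k+1.
\end{equation}

\begin{proposition}\label{prop:ustar}
Let $1<s<r+(d+1)/2$, and let $B$ be sufficiently large in terms of $d,k,r,s$. Let $\cD=\partial_1^k$, or let $k=2$ and $\cD=\Delta$. For all small $\eps$, every ridge sum $f$ and partition $\cP$ with $\|f-\cD u_*\|_2\le\eps$ and $E_r(f,\cP)\le\eps$ satisfy
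\[
\#\cP\ge c\,\eps^{-\frac ds\left(1+\frac{d-1}{2q}\right)}.
\]
\end{proposition}
\begin{proof}
Write $\cD u_*=\sum_{m\ge0}h_m$ according to \eqref{eq:ustar}, with $h_0$ coming from the exponential. Let $\delta=B^{-n}$. Then $h_n=\delta^s(g_\delta+O(\delta))$, where $g_\delta$ is as in Proposition~\ref{prop:chirp} with $A=(2\ii x_1)^k$ or $A=-4|x|^2$, respectively. On $\Omega_0$, we have
\[
|\sD_\delta h_m|\le C\min\{B^{-ms},\ \delta^{dq}B^{m(dq-s)}\}.
\]
Note that $s<dq$. Using the first bound for $m>n$ and the second for $m<n$, we find
\[
\|\sD_\delta(\delta^{-s}f-g_\delta)\|_{L^2(\Omega_0)}\le C\big(\delta^{-s}\eps+B^{-s}+B^{s-dq}+\delta\big),
\]
where $C\ge1$ is independent of $B$.

Fix $B$ so that $C(B^{-s}+B^{s-dq})\le c_0/3$, with $c_0$ from Proposition~\ref{prop:chirp}. Then take the largest $n$ for which $C\delta^{-s}\eps\le c_0/3$. For small $\eps$, Proposition~\ref{prop:chirp} applies to $\delta^{-s}f$. Since $\delta\asymp\eps^{1/s}$, the claim follows.
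\end{proof}

\section{Results}

We first construct tanh networks with narrow enclosures. We then combine them with the lower bounds of the previous section.

\subsection{Networks with narrow enclosures}

Let $\sigma=\tanh$, with exact ranges $\Sigma^{(l)}$. For $1\le l\le3$, we have $|\sigma^{(l)}(z)|\le Ce^{-2|z|}$. Hence, for an interval $Z\ni z$ of bounded length,
\begin{equation}\label{eq:tanh}
w(\Sigma^{(l)}(Z))\le Cw(Z)e^{-2|z|}\quad(l=0,1,2),\qquad\mg(\Sigma^{(l)}(Z))\le Ce^{-2|z|}\quad(l=1,2).
\end{equation}
Our building blocks for one and two hidden layers are $\kappa(t)=\sigma(t+1)-\sigma(t-1)$ and
\[
\Psi_M(x)=1+\sigma\Big(-\sum_{i=1}^d\sum_{m=0}^M\big(2+\sigma(x_i-m)+\sigma(-x_i-m)\big)\Big).
\]
The second of these has enclosures that decay in every direction.

\begin{proposition}\label{prop:atom}
Let $K\subset[-M,M]^d$ be a box and $|\alpha|\le2$. The network $\Psi_M$ satisfies the following, with constants independent of $M$.
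\begin{enumerate}
\item If $K\subset\{x_i\ge R\}$ or $K\subset\{x_i\le-R\}$ for some $i$ and $R\ge0$, then $\mg(\bar F_\alpha(K))\le C(1+w(K))^2e^{-R}$.
\item If $w(K)\le1$ and $x\in K$, then $w(\bar F_\alpha(K))\le Cw(K)e^{-|x|_\infty}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Z_n=\pm K_i-m$ be the pre-activation intervals of the first layer, and let $v_n=\pm e_i$ be the corresponding weights. The second layer receives $Z=-\sum_n(1+\Sigma^{(0)}(Z_n))$. We have $\bar F_0=1+\Sigma^{(0)}(Z)$ and
\begin{align*}
\bar F_{e_i}&=-\sum_nv_{ni}\Sigma^{(1)}(Z)\Sigma^{(1)}(Z_n),\\
\bar F_{e_i+e_j}&=\sum_{n,n'}v_{ni}v_{n'j}\Sigma^{(2)}(Z)\Sigma^{(1)}(Z_n)\Sigma^{(1)}(Z_{n'})-\sum_nv_{ni}v_{nj}\Sigma^{(1)}(Z)\Sigma^{(2)}(Z_n).
\end{align*}

Each interval $1+\Sigma^{(0)}(Z_n)$ lies in $[0,2]$. In the first case, at least $\lfloor R\rfloor+1$ of them lie in $[1,2]$, so $Z\subset(-\infty,-R]$. Thus $1+\Sigma^{(0)}(Z)$, $\Sigma^{(1)}(Z)$, and $\Sigma^{(2)}(Z)$ have magnitude at most $Ce^{-2R}$. Summing over the integer shifts also gives
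\[
\sum_n\mg(\Sigma^{(l)}(Z_n))\le C(1+w(K))\qquad(l=1,2).
\]
This proves the first claim.

If $w(K)\le1$, then \eqref{eq:tanh} gives $\sum_nw(\Sigma^{(l)}(Z_n))\le Cw(K)$ for $l=0,1,2$. In particular, $w(Z)\le Cw(K)$. By the argument above, applied to the point $x$, the interval $Z$ contains a number $z\le-|x|_\infty$. The second claim now follows from \eqref{eq:tanh} and the product rule in \eqref{eq:rules}.
\end{proof}

As $M\to\infty$, the functions $\Psi_M$ converge in $C^2$ on compact sets to a positive even function $\Psi$. By the first claim for one-point boxes, $\Psi$ and its derivatives of order at most two decay exponentially. The function $\kappa$ is also positive, even, and exponentially decaying. We can therefore fix $\omega_0\in(0,1]$ such that $\hat\kappa$ and $\hat\Psi$ are bounded below by a positive constant on the balls of radius $2\omega_0$. We use this to synthesize band-limited functions.

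\begin{proposition}\label{prop:synth}
Let $\lambda\ge1$, and let $v$ be a real Schwartz function with $\hat v$ supported in $\{|\xi|\le\omega_0\lambda\}$. For $L=1,2$, there is a function $\Lambda_L\ge0$ with the following property. For every cube $Q$ and $\zeta>0$, some tanh network $\phi$ with $L$ hidden layers satisfies $\|\phi-v\|_{C^2(Q)}\le\zeta$ and
\begin{equation}\label{eq:synth}
w(\bar F_\alpha(K))\le C\lambda^{|\alpha|+1}w(K)\big(\Lambda_L(x)+\zeta\big)
\end{equation}
whenever $|\alpha|\le2$, $x\in K\subset Q$, and $\lambda w(K)\le1$. Moreover,
\[
\|\Lambda_1\|_2\le C\lambda^{(d-1)/2}\|v\|_{L^2(\R^d)},\qquad\Lambda_2\le C\|v\|_{L^\infty(\R^d)}.
\]
Here $C$ depends only on $d$. If $\hat v$ vanishes near $0$, then also $\Lambda_1(x)\le C_v/(1+|x|)$ on $\R^d$.
\end{proposition}
\begin{proof}
Let $L=1$, and define the real, bounded, continuous function
\[
a(\theta,y)=\frac1{2(2\pi)^d}\int_\R\frac{\hat v(\omega\theta)}{\hat\kappa(\omega/\lambda)}|\omega|^{d-1}e^{\ii\omega y}d\omega .
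\]
Fourier inversion in polar coordinates gives
\[
v(x)=\int_\HH a(\theta,y)\,\lambda\kappa\big(\lambda(\theta\cdot x-y)\big)\,d\mu(\theta,y).
\]
Put $\Lambda_1(x)=\int_\HH|a(\theta,y)|\,\lambda e^{-\lambda|\theta\cdot x-y|}d\mu$. Truncated Riemann sums of the first integral are networks with one hidden layer, and they converge to $v$ in $C^2(Q)$. The same Riemann sums of the second integral converge to $\Lambda_1$ uniformly on $Q$. Hence \eqref{eq:shallowF} and \eqref{eq:tanh} imply \eqref{eq:synth}. The inequalities of Minkowski and Young and Plancherel's theorem give
\[
\|\Lambda_1\|_2\le C\|a\|_{L^2(\mu)}\le C\lambda^{(d-1)/2}\|v\|_{L^2(\R^d)}.
\]
If $\hat v$ vanishes near $0$, then two integrations by parts give $|a(\theta,y)|\le C_v(1+|y|)^{-2}$. Therefore
\[
\Lambda_1(x)\le C_v\int_{S^{d-1}}(1+|\theta\cdot x|)^{-2}d\theta\le C_v/(1+|x|).
\]

Let $L=2$. Fix a real Schwartz function $\Gamma$ with $\hat\Gamma=1/\hat\Psi$ for $|\xi|\le\omega_0$, and put $a=v*\lambda^d\Gamma(\lambda\,\cdot)$. Then $a$ is a Schwartz function with $\sup|a|\le C\sup|v|$, and
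\begin{equation}\label{eq:deeprep}
v(x)=\int_{\R^d}a(y)\,\lambda^d\Psi(\lambda(x-y))\,dy.
\end{equation}
Take a truncated Riemann sum, and then replace $\Psi$ by $\Psi_M$ with $M$ large. The result is a network with two hidden layers. Proposition~\ref{prop:atom} gives \eqref{eq:synth} with
\[
\Lambda_2(x)=\int|a(y)|\lambda^de^{-\lambda|x-y|_\infty}dy\le C\sup|v|.\qedhere
\]
\end{proof}

\subsection{Localized targets}\label{sec:bump}

We can now show how much adaptivity gains for a small bump. The profile $\psi$ may be the smoothed disc of \cite[Section 4.5]{GMP}.

\begin{theorem}\label{thm:bump}
Let $\psi\in C_c^\infty(\R^d)$ be real and nonzero, and let $u_\delta=\psi(\cdot/\delta)$. There is $\eps_0>0$ such that, for every fixed $\eps\in(0,\eps_0]$ and all small $\delta$,
\[
c\,\delta^{-d^2/2}\le N_1(u_\delta,\eps)\le C\delta^{-d^2/2},\qquad N_2(u_\delta,\eps)\le C\log\log(1/\delta).
\]
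The constant $C$ may depend on $\eps$. The lower bound holds for every activation function in $C^k(\R)$ and all enclosures $\Sigma^{(l)}$.
\end{theorem}
\begin{proof}
Note that $\partial_1^k\psi\not\equiv0$ and $\|u_\delta\|\asymp\delta^{d/2-k}$.

\emph{Lower bound.} Let $(\Phi,\cP)$ be an $\eps$-certificate with one hidden layer. Put $f=\delta^k\partial_1^k\Phi$ and $g=\partial_1^k\psi$. Then $\|f-g(\cdot/\delta)\|_2\le C\eps\delta^{d/2}$. By \eqref{eq:E0} and Proposition~\ref{prop:gap},
\[
E_0(f,\cP)\le\delta^k\|w_{ke_1}\|_1\le C\delta^k\sqrt\eta\le C\sqrt\eps\,\delta^{d/2}.
\]
For small $\eps$, Proposition~\ref{prop:bump} with $q=1$ gives $\#\cP\ge c\delta^{-d^2/2}$.

\emph{Rescaling.} Let $Q=[-1/\delta,1/\delta]^d$. Passing from a network $\phi$ on $Q$ to $\phi(\cdot/\delta)$ on $\Omega$ multiplies the squared error and the gap by at most $\delta^{d-2k}$. By Proposition~\ref{prop:gap}, it suffices to find, for a small $\eps'>0$ independent of $\delta$, a network $\phi$ and a partition of $Q$ with
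\begin{equation}\label{eq:goal}
\|\phi-\psi\|_{W^{k,2}(Q)}\le3\eps',\qquad\|w_\alpha\|_{L^2(Q)}\le\eps'\quad(|\alpha|\le k).
\end{equation}
Fix a real $v$ with $\hat v\in C_c^\infty(\R^d\setminus\{0\})$ and $\|v-\psi\|_{W^{k,2}(\R^d)}\le\eps'$, and fix $\lambda$ as in Proposition~\ref{prop:synth}. From now on, constants may depend on $\eps'$, $v$, and $\lambda$, but not on $\delta$.

\emph{One hidden layer.} Apply Proposition~\ref{prop:synth} with $\zeta\le\delta$ so small that the first condition in \eqref{eq:goal} holds. On boxes $K\subset Q$ with $\lambda w(K)\le1$, we then have $w_\alpha(x)\le Cw(K)/(1+|x|)$. Split $Q$ into dyadic shells $\{R/2\le|x|_\infty\le R\}$ with $R=2^{-l}/\delta\ge2$ and a central cube with $1\le R<2$. Divide the piece with parameter $R$ into cubes of side comparable to
\[
h_R=h\,\delta^{(d-2)/2}(R\delta)^{1/2},
\]
where $h$ is a small constant. Then
\[
\|w_\alpha\|_{L^2(Q)}^2\le C\sum_RR^{d-2}h_R^2=Ch^2\sum_R(R\delta)^{d-1}\le Ch^2,
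\]
which gives \eqref{eq:goal}. The number of cubes is at most
\[
C\sum_R(R/h_R)^d=Ch^{-d}\delta^{-d^2/2}\sum_R(R\delta)^{d/2}\le C\delta^{-d^2/2}.
\]

\emph{Two hidden layers.} The integral \eqref{eq:deeprep} converges in $W^{k,2}(\R^d)$. Hence a finite sum $\sum_ja_j\Psi(\lambda(\cdot-y_j))$, independent of $\delta$, lies within $\eps'$ of $v$ in that space. Let $\phi$ be this sum with $\Psi_M$ in place of $\Psi$. We choose $M=M(\delta)$ so large that the first condition in \eqref{eq:goal} holds and $\lambda(Q-y_j)\subset[-M,M]^d$ for all $j$.

Let $R_0\ge2+2\max_j|y_j|$ and $R_{l+1}=R_l^2$. Divide $[-R_0,R_0]^d$ into cubes of side $h\le1/\lambda$. Divide each shell $Q\cap\{R_l\le|x|_\infty\le R_{l+1}\}$ into $3^d-1$ boxes, each contained in a half-space $\{\pm x_i\ge R_l\}$. By Proposition~\ref{prop:atom}, we have $w_\alpha\le Ch$ on the central cube and $w_\alpha\le CR_{l+1}^2e^{-R_l/2}$ on the $l$-th shell. Thus
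\[
\|w_\alpha\|_{L^2(Q)}^2\le CR_0^dh^2+C\sum_{l\ge0}R_l^{2(d+4)}e^{-R_l}.
\]
Choosing first $R_0$ large and then $h$ small gives \eqref{eq:goal}. There are $O(\log\log(1/\delta))$ shells, which completes the proof.
\end{proof}

\subsection{H\"older targets}\label{sec:holder}

Next, we fix the target and let the tolerance tend to zero.

\begin{theorem}\label{thm:holder}
Let $s>1$ with $s\notin\mathbb N$ and $s\ne(d+1)/2$, and put $\gamma=d\max\{1,\frac{d+1}{2s}\}$.
\begin{enumerate}
\item For every nonzero $u\in C^{k+s}(\Omega)$ and $0<\eps\le1$, we have
\[
N_1(u,\eps)\le C\eps^{-\gamma},\qquad N_2(u,\eps)\le C\eps^{-d}.
\]
Uniform partitions attain these bounds.
\item Let $u_*$ be given by \eqref{eq:ustar} with $B$ sufficiently large. For all small $\eps$, we have
\[
N_1(u_*,\eps)\ge c\,\eps^{-\gamma},\qquad N_L(u_*,\eps)\ge c\,\eps^{-d}\quad\text{for every }L.
\]
These bounds hold for every activation function in $C^k(\R)$ and all enclosures $\Sigma^{(l)}$.
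\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Take the Littlewood--Paley decomposition $u=\sum_{j\ge0}u_j$ of a compactly supported extension of $u$; see \cite{Triebel}. The $u_j$ are real Schwartz functions, $\hat u_j$ is supported in $\{|\xi|\le2^{j+1}\}$, and
\[
\|D^\alpha u_j\|_{L^p(\R^d)}\le C2^{j(|\alpha|-k-s)}\qquad(p=2,\infty).
\]
Choose $J$ with $2^J\le C\eps^{-1/s}$ and $\|u-\sum_{j\le J}u_j\|\le\eps\|u\|/2$. Apply Proposition~\ref{prop:synth} to each $u_j$ with $j\le J$, using $\lambda=2^{j+1}/\omega_0$ and a sufficiently small $\zeta$. The sum $\Phi$ of the resulting networks satisfies $\|\Phi-u\|\le\eps\|u\|$. On a uniform partition with side $h\le\omega_02^{-J-1}$, we obtain
\begin{align*}
\|w_\alpha\|_2&\le Ch\sum_{j\le J}2^{j((d+1)/2-s)}\le Ch\,\eps^{1-\gamma/d}&&\text{for }L=1,\\
\|w_\alpha\|_2&\le Ch\sum_{j\le J}2^{j(1-s)}\le Ch&&\text{for }L=2.
\end{align*}
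Take $h$ comparable to a small multiple of $\eps^{\gamma/d}$ or $\eps$, respectively. Both choices satisfy the restriction on $h$ because $s>1$. Proposition~\ref{prop:gap} then gives $\eta\le\eps\|u\|^2$.

\emph{Lower bounds.} Let $(\Phi,\cP)$ be an $\eps$-certificate for $u_*$. Put $g=\partial_1^ku_*$ and $\alpha=ke_1$. By \eqref{eq:positive} and Proposition~\ref{prop:gap},
\begin{equation}\label{eq:L1width}
\tfrac12\|w_\alpha\|_1\le\int_\Omega w_\alpha|g|\le\int_\Omega w_\alpha|D^\alpha\Phi|+\|w_\alpha\|_2\|g-D^\alpha\Phi\|_2\le C\eps.
\end{equation}
Let $P$ equal the midpoint of $F_\alpha(K)$ on each box $K$. Then $\|g-P\|_1\le C\eps$. On the other hand, $\partial_ig\ge1/2$ for every $i$ by \eqref{eq:positive}. Integrating along the longest side of $K$ gives
\[
\int_K|g-P|\ge\tfrac18w(K)\vol(K)\ge\tfrac18\vol(K)^{1+1/d}.
\]
By convexity, $\|g-P\|_1\ge c(\#\cP)^{-1/d}$. Hence $\#\cP\ge c\eps^{-d}$ at every depth.

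This also settles the case $L=1$, $s>(d+1)/2$. If $L=1$ and $s<(d+1)/2$, then \eqref{eq:E0} and \eqref{eq:L1width} give $E_0(D^\alpha\Phi,\cP)\le C\eps$. Proposition~\ref{prop:ustar} with $r=0$ yields $\#\cP\ge c\eps^{-d(d+1)/(2s)}$.
\end{proof}

\subsection{PINN residuals}\label{sec:pinn}

We turn to the equation $-\Delta u=g$. Let $G(K)$ be the exact range of $g$ on $K$. The method of \cite[Corollary 4.29]{GMP} encloses the residual on $K$ by
\[
X(K)=-\sum_{i=1}^dF_{2e_i}(K)-G(K).
\]
We say that $(\Phi,\cP)$ \emph{certifies a residual of at most $\eps$} if $\sum_{K\in\cP}\mg(X(K))^2\vol(K)\le\eps^2$.

\begin{corollary}\label{cor:pinn}
Let $k=2$, let $s$, $\gamma$, and $u_*$ be as in Theorem~\ref{thm:holder}, and let $g=-\Delta u_*$. For small $\eps$, the least number of boxes with which some tanh network certifies a residual of at most $\eps$ is of order $\eps^{-\gamma}$ for one hidden layer and of order $\eps^{-d}$ for two. No depth attains a smaller order than $\eps^{-d}$.
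\end{corollary}
\begin{proof}
Put $W=\sum_iw_{2e_i}$. For $x\in K$, we have
\[
\max\{|\Delta\Phi(x)+g(x)|,\ W(x)/2\}\le\mg(X(K))\le|\Delta\Phi(x)+g(x)|+W(x)+w(G(K)).
\]
Since $g$ is Lipschitz, the right inequality and the construction in Theorem~\ref{thm:holder}, with $\eps$ replaced by a small multiple of $\eps$, give the upper bounds.

By the left inequality, a certified residual of at most $\eps$ implies $\|\Delta\Phi-\Delta u_*\|_2\le\eps$ and $\|W\|_1\le C\eps$. As $\partial_i\Delta u_*\ge1/2$ for all $i$, the midpoint argument in Theorem~\ref{thm:holder} gives $\#\cP\ge c\eps^{-d}$. For one hidden layer, \eqref{eq:shallowF} gives $E_0(\Delta\Phi,\cP)\le\|W\|_1$. If $s<(d+1)/2$, Proposition~\ref{prop:ustar} with $\cD=\Delta$ then yields $\#\cP\ge c\eps^{-\gamma}$.
\end{proof}

\subsection{Higher-order enclosures}\label{sec:higher}

Finally, we replace intervals by polynomials. Let $\Phi$ have one hidden layer and an activation function in $C^k(\R)$. A \emph{neuron-wise enclosure of degree $r$} bounds each neuron's contribution to $\partial_1^k\Phi$, on each box, from below and above by polynomials of degree at most $r$, and adds these bounds. Its \emph{width} is the integral over $\Omega$ of the upper sum minus the lower sum. For $k=0$ and $r=1$, this includes the linear bounds of CROWN and DeepPoly \cite{CROWN,DeepPoly} on a partition of the input domain. For larger $r$, it includes Taylor models \cite{BM} whose remainders are bounded neuron by neuron.

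\begin{corollary}\label{cor:higher}
Suppose that $\|\Phi-u\|\le\eps\|u\|$ and that a neuron-wise enclosure of degree $r$ on $\cP$ has width at most $\eps\|u\|$.
\begin{enumerate}
\item If $u=u_\delta$, and $\eps$ and $\delta$ are sufficiently small, then $\#\cP\ge c\,\delta^{-d-\frac{d(d-2)}{2r+2}}$.
\item If $u=u_*$ with $1<s<r+(d+1)/2$ and $B$ sufficiently large, then $\#\cP\ge c\,\eps^{-\frac ds\left(1+\frac{d-1}{2r+2}\right)}$ for small $\eps$.
\end{enumerate}
The constants and thresholds depend on $r$.
\end{corollary}
\begin{proof}
The width is at least $E_r(\partial_1^k\Phi,\cP)$. Apply Proposition~\ref{prop:bump} to $\delta^k\partial_1^k\Phi$ in the first case, and Proposition~\ref{prop:ustar} to $\partial_1^k\Phi$ in the second.
\end{proof}

\begin{remark}
For the bump, and for $u_*$ with $1<s<1+\frac{d-1}{2r+2}$, plain interval arithmetic on a suitable network with two hidden layers thus needs asymptotically fewer boxes than a neuron-wise enclosure of degree $r$ on any shallow network. The bound for the bump with $k=0$ and $r=1$ also covers the exact integration of ReLU networks on activation regions in \cite[Remark 4.16]{GMP}. Indeed, boxes inside such a region contribute nothing to $E_1$, and the other boxes are estimated as in Theorem~\ref{thm:bump}. We do not claim that the exponents in Corollary~\ref{cor:higher} are sharp for $r\ge1$.
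\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{BMV} M.~Baader, M.~Mirman, and M.~Vechev. Universal approximation with certified networks. \emph{ICLR}, 2020. arXiv:1909.13846.
\bibitem{BM} M.~Berz and K.~Makino. Verified integration of ODEs and flows using differential algebraic methods on high-order Taylor models. \emph{Reliable Computing}, 4:361--369, 1998.
\bibitem{Candes} E.~J. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.}, 6:197--218, 1999.
\bibitem{Cordoba} A.~C\'ordoba. The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.}, 99:1--22, 1977.
\bibitem{DSN} Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. Preprint, arXiv:2612.20642, 2026.
\bibitem{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016. arXiv:1512.03965.
\bibitem{FGZ} M.~Feischl, B.~Gr\"a{\ss}le, and F.~Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.
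\bibitem{GMP} J.~Gr\"undler, M.~Maibaum, and P.~Petersen. Certified and accurate computation of function space norms of deep neural networks. arXiv:2603.06431, 2026.
\bibitem{HSH} E.~Haugen, A.~Stepanenko, and A.~C. Hansen. Trustworthy AI in numerics: On verification algorithms for neural network-based PDE solvers. arXiv:2509.26122, 2025.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{HGA} R.~Hsiang, R.~J. George, and A.~Anandkumar. Function-space certification for neural operators. arXiv:2611.09038, 2026.
\bibitem{MSX} T.~Mao, J.~W. Siegel, and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
\bibitem{MBV} M.~Mirman, M.~Baader, and M.~Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.
\bibitem{MKC} R.~E. Moore, R.~B. Kearfott, and M.~J. Cloud. \emph{Introduction to Interval Analysis}. SIAM, 2009.
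\bibitem{OWSS} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. \emph{ICLR}, 2020. arXiv:1910.01635.
\bibitem{POWSS} S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir, and N.~Srebro. Depth separation in norm-bounded infinite-width neural networks. \emph{COLT}, 2024. arXiv:2402.08808.
\bibitem{DeepPoly} G.~Singh, T.~Gehr, M.~P\"uschel, and M.~Vechev. An abstract domain for certifying neural networks. \emph{Proc. ACM Program. Lang.}, 3(POPL), 2019.
\bibitem{Triebel} H.~Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.
\bibitem{WAPJ} Z.~Wang, A.~Albarghouthi, G.~Prakriya, and S.~Jha. Interval universal approximation for neural networks. \emph{Proc. ACM Program. Lang.}, 6(POPL), 2022. arXiv:2007.06093.
\bibitem{Woj} S.~Wojtowytsch. Optimal bump functions for shallow ReLU networks: Weight decay, depth separation and the curse of dimensionality. arXiv:2209.01173, 2022.
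\bibitem{CROWN} H.~Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, and L.~Daniel. Efficient neural network robustness certification with general activation functions. \emph{NeurIPS}, 2018.
\end{thebibliography}

\end{document}
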